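\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ical}{\mathcal I}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ind}{\mathbf 1}

\title{LOFT: A Ladder One-Pass Filter Tree for\\ Robust Mean Estimation in Adversarial Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral filters estimate a $d$-dimensional mean under adaptive contamination, but they revisit the data. The known one-pass filter with nearly linear memory needs independent outliers and about $d^2$ observations. Diakonikolas, Kane, Pensia, and Pittas asked whether these restrictions are necessary. We introduce \emph{LOFT}, a Ladder One-Pass Filter Tree, which removes both. An adversary may inspect a Gaussian sample, replace an $\epsilon$-fraction, and choose the order of the stream. LOFT still attains error $O(\epsilon\sqrt{\log(1/\epsilon)})$. For fixed $\epsilon$, it stores $d\,\mathrm{polylog}(d)$ numbers and needs $d^{1+o(1)}$ observations. Under bounded covariance alone, it attains the optimal error $O(\sqrt\epsilon)$ if the adversary keeps the original order. This last condition cannot be dropped. With bounded covariance and adversarial order, every dimension-free guarantee requires $\Omega(d^2)$ bits, however long the stream is. The main tool is a matrix polynomial that has the regret of matrix multiplicative weights and reads each matrix only once.
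\end{abstract}

\section{INTRODUCTION}

Robust mean estimation is a central problem in high-dimensional learning. An adversary replaces an $\epsilon$-fraction of a sample in $\R^d$, and the error should not grow with $d$. Polynomial-time filters attain error $O(\epsilon\sqrt{\log(1/\epsilon)})$ for Gaussian data and $O(\sqrt\epsilon)$ under bounded covariance \citep{dkk16,dkk17}. They repeatedly find directions of excess variance and remove the points responsible. Storing either the sample or its covariance takes order $d^2$ numbers.

\citet{dkpp22} gave a one-pass filter with $\widetilde O(d)$ memory. Their stream is iid from a law within total variation $\epsilon$ of the clean law. Fresh observations can then substitute for further passes. Their Gaussian guarantee needs $\widetilde O(d^2/\epsilon^2)$ observations, against $\widetilde O(d/\epsilon^2)$ without a memory limit. They asked for the true tradeoff between samples and space. They also asked whether one pass and $\widetilde O_\epsilon(d)$ space suffice against an adaptive adversary.

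The second question has a clear obstacle. An adaptive adversary can change the outlier directions just after a filter has learned them. If it also sorts the clean points, no part of the stream need resemble the population.

We study both questions through \emph{LOFT}, short for Ladder One-Pass Filter Tree. Let $A_1,\ldots,A_T$ be normalized second-moment matrices of consecutive blocks. LOFT scores points using the coefficients of
\[
 U_t(\zeta)=(I-A_t+\zeta A_t)\cdots(I-A_1+\zeta A_1).
\]
The factors occur in stream order, so the product can be applied to a vector in one pass. Its growth on a complex circle nevertheless controls $\lambda_{\max}(\sum_tA_t)$, which does not depend on order.

\paragraph{Contributions.}
The results cover the adversary, the sample size, and the limits of small memory.
\begin{enumerate}[leftmargin=*,topsep=2pt,itemsep=2pt]
\item \textbf{Adaptive contamination.} LOFT matches the error of offline filters in one pass and $\widetilde O_\epsilon(d)$ space. For Gaussian data, the adversary may also reorder the whole stream. Under bounded covariance, it may corrupt any positions.
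\item \textbf{Sample size.} For fixed $\epsilon$, LOFT needs $d^{1+o(1)}$ observations. This improves the previous $\widetilde O(d^2)$ even for independent outliers. Thus nearly linear memory costs no polynomial factor in $d$.
\item \textbf{Limits.} Suppose only the covariance is bounded and the adversary chooses the order. Then dimension-free error requires $\Omega(d^2)$ bits. Reordering therefore separates the two standard classes of clean laws.
\end{enumerate}
All proofs appear in the appendix.

\section{RELATED WORK}

\paragraph{Robust filters.}
Efficient high-dimensional robust estimation began with \citet{dkk16} and \citet{lrv16}. Statistical query bounds suggest that the Gaussian rate above is the best one attainable efficiently \citep{dks17}. \citet{dhl19} score points by sketched matrix multiplicative weights, and \citet{hlz20} analyze filters through regret. We keep that viewpoint and change the weights. Treating a small subspace separately follows \citet{lrv16} and \citet{dkk18}. Inside that subspace we use the recentered semidefinite program of \citet{cdg19}. Lemma~\ref{lem:cert} is a form of generalized resilience \citep{zjs22}. Random subsampling reduces adaptive adversaries to oblivious ones \citep{bv25}. In a stream, however, the subsample still arrives in the adversary's order.

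\paragraph{Streaming and online tools.}
Heavy-tailed streams without an adversary are studied by \citet{tsai22} and \citet{das24}. A recent preprint proves memory lower bounds for robust Gaussian testing below the scale $\epsilon\sqrt{\log(1/\epsilon)}$ \citep{mst}. \citet{px24} give upper and lower bounds for principal components in adversarial order. Matrix multiplicative weights \citep{ak07} has low-rank sketches, but these multiply repeatedly by the cumulative matrix \citep{al17,cdst19}. Comparing a matrix sum with an ordered product by complex interpolation is an idea of \citet{sbt17}. Proposition~\ref{prop:ladder} is a polynomial counterpart. Using each sketch for one period is the sketch switching of \citet{bjwy20}. \citet{pz23} use hierarchical width reduction for prediction with small memory.

\section{LOFT IN ADVERSARIAL STREAMS}

Let $X_1,\ldots,X_n$ be iid in $\R^d$ with law $P$ and mean $\mu$. The adversary knows $P$, the sample, and the algorithm, but not the algorithm's random bits. It replaces at most $\epsilon n$ points and presents a stream $y_1,\ldots,y_n$. We consider two models.
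\begin{itemize}[leftmargin=2.5em,topsep=2pt,itemsep=2pt]
\item[(G)] $P=N(\mu,I)$, and the adversary may permute the stream. Put $\sigma=1$ and $\Delta(\epsilon)=\epsilon\sqrt{\log(1/\epsilon)}$.
\item[(B)] $\mathrm{Cov}(P)\preceq I$, and unchanged points keep their positions. Put $\sigma=2$ and $\Delta(\epsilon)=\sqrt\epsilon$.
\end{itemize}
By coupling, both models contain iid total-variation contamination at level $\epsilon/2$, up to probability $e^{-\epsilon n/6}$. The algorithm knows the model, $n$, $\epsilon$, and a failure probability $\delta$. Define
\[
 \ell=\log(3n/\delta),\qquad D=5d\ell/\epsilon,\qquad r_0=7\sqrt\ell .
\]
Write $\norm z_W^2=z^\top Wz$ and $\ip WA=\tr(WA)$. The letter $C$ denotes absolute constants that may change between lines. Throughout, $\epsilon$ is at most a small absolute constant $\epsilon_0$. The upper bounds assume
\begin{equation}\label{eq:n}
 n\ge d^{\,1+2/\sqrt{\log\ell}}\,(\ell/\epsilon)^C .
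\end{equation}
Since $\ell\ge\log d$, the exponent of $d$ tends to one.

\subsection{Regular streams}

The analysis uses three deterministic properties of the stream.

\begin{proposition}[Regularity]\label{prop:regular}
In either model, with probability at least $1-\delta/2$, there is a set $\Ical$ of at least $(1-3\epsilon)n$ positions with the following properties.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item For every interval $J$ of positions and every $W\succeq0$ with $\tr W\le1$,
\[
 \Big(\sum_{i\in J\cap\Ical}\norm{y_i-\mu}_W^2\Big)^{1/2}
 \le\Big(\sigma+4\sqrt{\ell\norm W_\op}\Big)\sqrt{|J|}+\sqrt D .
\]
In model (G), this holds for every set $J$ of positions.
\item $\sum_{i\in\Ical}(y_i-\mu)(y_i-\mu)^\top\preceq(\sigma+\epsilon)^2nI$.
\item In every direction, the empirical marginal of the stream is within Kolmogorov distance $2\epsilon$ of the marginal of $P$.
\end{enumerate}
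\end{proposition}

We call such a stream \emph{regular} and call the points in $\Ical$ \emph{inliers}.

\subsection{The ladder}

Fix $\eta>0$ and symmetric matrices $A_1,\ldots,A_T$. The coefficients of $U_t(\zeta)=\sum_{j=0}^tU_{t,j}\zeta^j$ satisfy
\begin{equation}\label{eq:ladder}
 U_{0,0}=I,\qquad U_{t,j}=(I-A_t)U_{t-1,j}+A_tU_{t-1,j-1}.
\end{equation}
Coefficients outside $0\le j\le t$ are zero. We call this array the \emph{ladder}. Define
\[
 \Phi_t=\sum_je^{\eta j}\norm{U_{t,j}}_F^2,\qquad
 W_t=\frac1{\Phi_{t-1}}\sum_je^{\eta j}U_{t-1,j}U_{t-1,j}^\top .
\]
The identity $U_t(1)=I$ gives $\Phi_t>0$. Each $W_t$ is positive semidefinite with unit trace. It depends only on $A_1,\ldots,A_{t-1}$.

\begin{proposition}[Ladder regret bound]\label{prop:ladder}
If $0\preceq A_t\preceq I$ for every $t$, then
\[
 \lambda_{\max}\Big(\sum_{t=1}^TA_t\Big)
 \le\frac{e^\eta-1}{\eta}\sum_{t=1}^T\ip{W_t}{A_t}+\frac{\log\{d(T+1)\}}\eta .
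\]
\end{proposition}

This is the usual multiplicative-weights bound with $d(T+1)$ in place of $d$.

\subsection{A one-pass node}

A \emph{node} has parameters $(\eta,\theta,\Lambda)$ and receives $T$ consecutive blocks of vectors. It first draws independent random sign matrices $G_1,\ldots,G_T$ of size $d\times\lceil C\ell\rceil$. In block $t$, it accepts a vector $z$ when
\begin{equation}\label{eq:score}
 \hat\tau_t(z):=\frac{\sum_je^{\eta j}\norm{(U_{t-1,j}G_t)^\top z}^2}{\sum_je^{\eta j}\norm{U_{t-1,j}G_t}_F^2}\le\theta .
\end{equation}
A zero denominator means rejection. The ladder uses $A_t=\Lambda^{-1}\sum zz^\top$, summed over the vectors accepted in block $t$.

The node never forms a $d\times d$ matrix. During block $t$, it stores $U_{t-1,j}G_s$ for all $j$ and all $s\ge t$. It accumulates $A_tU_{t-1,j}G_s$ one accepted vector at a time. It applies \eqref{eq:ladder} when the block ends. The matrix $G_t$ affects no decision before block $t$, so it is independent of $W_t$.

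\section{THE FILTER TREE AND ERROR BOUNDS}

A node's memory grows with $T$, so its blocks must be long. Proposition~\ref{prop:ladder} also requires a spectral bound on each block. We obtain that bound by filtering each block recursively.

The routine $\textsc{Tree}(c,r,K,\theta)$ acts on an interval $J$ of length $N$. It takes a center $c$, a radius $r$, an integer $K\ge1$, and a threshold $\theta$. Put $z_i=y_i-c$ and
\[
 T=\big\lceil(3000K\ell^2/\epsilon^2)^2\big\rceil,\quad
 \omega=\sqrt{\log T},\quad
 L=\Big\lceil\frac{\log N}{\log T}\Big\rceil,\quad
 h_k=\frac N{T^k},\quad b_k=20r^2(h_k+D).
\]
Split $J$ recursively into $T$ consecutive parts of nearly equal length, allowing empty parts. An interval at depth $k$ has length at most $\lceil h_k\rceil$. Each arriving vector travels from its leaf toward the root until it is rejected.

\paragraph{Lower levels.}
A leaf has depth $L$ and accepts $z$ if $\norm z^2\le\Lambda_L:=b_L$. An interval at depth $1\le k<L$ runs a node with fresh random bits. Its blocks are the vectors accepted by its children. Its parameters are $(k\omega,\theta_k,\Lambda_{k+1})$, where
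\begin{equation}\label{eq:levels}
 \theta_k=\frac{2Lb_{k+1}}{\epsilon h_{k+1}},\qquad
 \Lambda_k=\frac{\log N}{k\omega}\Lambda_{k+1}+4e^{k\omega}\theta_kh_k .
\end{equation}

\paragraph{The root.}
The root runs a node with parameters $(\epsilon,\theta,\Lambda_1)$. It also maintains a subspace $V$, initially zero. It carries further independent sign matrices $G'_1,\ldots,G'_T$ through its ladder, each with $12K^2\lceil10\ell\rceil$ columns. Before block $t$, it adds all columns of all $U_{t-1,j}G'_t$ to $V$. Let $\Pi_t$ project onto the current $V^\perp$. During block $t$, the root uses $\Pi_tz$ in place of $z$, both in \eqref{eq:score} and in $A_t$.

Let $S$ be the positions accepted by the root. The routine returns the final $V$ and the average $\bar y_S$ of the accepted points. Always,
\[
 \dim V\le q(K):=12K^2T^2\lceil10\ell\rceil .
\]

\begin{proposition}[Filter tree]\label{prop:tree}
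Fix a regular stream. Suppose $r\ge\max\{r_0,\norm{c-\mu}\}$ and $N^{1-2/\omega}\ge T^2D$. For a position $i$ in the root's $t$th child, put $\widetilde W_t=\Pi_tW_t\Pi_t$ and $\tau_i=\norm{z_i}^2_{\widetilde W_t}$. With probability at least $1-e^{-7\ell}$, the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every $\widetilde W_t$ satisfies $\tr\widetilde W_t\le1$ and $\lVert\widetilde W_t\rVert_\op\le1/K$.
\item Every $i\in S$ has $\tau_i\le2\theta$. At most $\epsilon N$ inliers with $\tau_i\le\theta/2$ are rejected.
\item For every unit vector $u\perp V$,
\[
 \sum_{i\in S}\ip u{z_i}^2\le(1+\epsilon)\sum_{i\in S}\tau_i+\frac{r^2N}K .
\]
\end{enumerate}
\end{proposition}

Section~\ref{sec:algorithm} assembles these trees into LOFT.

\begin{theorem}[One-pass robust mean estimation]\label{thm:main}
Let $0<\epsilon\le\epsilon_0$ and $0<\delta<1$, and assume \eqref{eq:n}. LOFT reads the stream once, stores at most $d(\ell/\epsilon)^C$ real numbers, and uses at most $nd(\ell/\epsilon)^C$ arithmetic operations. In both models (G) and (B), against every adversary,
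\[
 \Pp\{\norm{\hat\mu-\mu}>C\Delta(\epsilon)\}\le\delta .
\]
\end{theorem}

\paragraph{Proof sketch.}
By sorting Gaussian points, the adversary can inflate a block's variance in only a few directions. Part (i) makes the root insensitive to any few directions, and hence also to the error in $c$. Inlier scores then average at most $1+O(\epsilon)$. Parts (ii) and (iii) bound the accepted variance on $V^\perp$, which certifies $\bar y_S$ there. The subspace $V$ is known only at the end, but its dimension is small. A small uniform subsample of the whole stream therefore estimates the remaining component.

\section{REORDERING UNDER BOUNDED COVARIANCE}

Model (G) has the stronger adversary, while model (B) has the weaker distributional assumption. The two cannot be combined in small space. Below, an algorithm keeps a state of $M$ bits between observations. It has free access to the time index and to its random bits. Its output is a function of these bits and the final state.

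\begin{theorem}[Quadratic memory]\label{thm:lower}
Let $0<\epsilon\le\epsilon_0$ and $n\ge C/\epsilon$, and let $p\ge2$ be an integer. Consider a one-pass algorithm with error at most $\sqrt{\epsilon p}/120$ with probability at least $2/3$. Suppose this holds for every $P$ with $\mathrm{Cov}(P)\preceq I$ and every adversary that replaces at most $\epsilon n$ points and chooses the order. Then
\[
 M+d\ge d^2\,(p/\epsilon)^{-Cp}.
\]
\end{theorem}

Fix $\epsilon$. Any error bound independent of $d$ then requires $\Omega(d^2)$ bits. With $d^{1.99}$ bits, the error is at least of order $\sqrt{\log d/\log\log d}$. The exponent two is sharp, since one may store a random subsample of $\widetilde O_\epsilon(d)$ points and filter it offline.

The hard law has at most $d$ atoms. Sorting places all copies of an atom together, so a longer stream gives no new look at the data.

\section{ALGORITHM}\label{sec:algorithm}

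Two routines use stored points. Their positions are drawn independently and uniformly, with replacement, before the stream begins.

$\textsc{Recenter}(c,V)$ takes an unused batch $Y_1,Y_2,\ldots$ and an orthonormal basis of $V$. Summing over the basis, it returns
\[
 c+\sum_v\mathrm{median}_j\ip v{Y_j-c}\,v .
\]

$\textsc{Refine}(c,V)$ uses a separate batch $Y_1,\ldots,Y_m$. Set
\[
 H=2\lceil\log_2n\rceil,\quad q_0=Hq(200^2),\quad r_1=26Hr_0\sqrt{q_0},\quad
 K_1=\lceil r_1/\epsilon\rceil^2,\quad q_1=q(K_1),
\]
and $m=\lceil Cq_1^4\ell/\epsilon^4\rceil$. All these quantities are at most $(\ell/\epsilon)^C$. Let $\mathcal W$ contain the probability vectors $w$ with $w_j\le1/\{(1-5\epsilon)m\}$ that vanish whenever $\norm{\Pi_V(Y_j-c)}>r_1+3\sqrt{q_1/\epsilon}$. Start from $a=\Pi_Vc$. Choose $w\in\mathcal W$ to minimize
\begin{equation}\label{eq:sdp}
 \lambda_{\max}\Big(\sum_jw_j(\Pi_VY_j-a)(\Pi_VY_j-a)^\top\Big)
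\end{equation}
within additive error $\epsilon$. Then set $a=\sum_jw_j\Pi_VY_j$. Return $a$ after $\lceil\log_2(r_1/\epsilon)\rceil$ rounds, or at once if $\mathcal W$ is empty.

\begin{algorithm}[ht]
\caption{LOFT}\label{alg:loft}
\begin{algorithmic}[1]
\State Draw $H+1$ batches of $\lceil C\ell\rceil$ positions among the first $\lceil30\epsilon n\rceil$, for \textsc{Recenter}.
\State Draw $m$ positions in the whole stream, for \textsc{Refine}. Store all selected points as they pass.
\State Read the first $\lceil30\epsilon n\rceil$ points. Set $c\gets\textsc{Recenter}(0,\R^d)$, using the coordinate basis.
\For{each of the next $H$ intervals of length $\lceil60\epsilon n/H\rceil$}
 \State With $K=200^2$, run $\textsc{Tree}(c,r,K,260(1+r^2/K))$ in parallel for $r=2^jr_0$, $0\le j\le H/2$.
 \State Let $V$ be the sum of the returned subspaces. Set $c\gets\textsc{Recenter}(c,V)$.
\EndFor
\State Set $\theta=18$ in model (G) and $\theta=1/\epsilon$ in model (B).
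\State On the remaining points, compute $(V,\bar y_S)\gets\textsc{Tree}(c,r_1,K_1,\theta)$.
\State \Return $\hat\mu=\Pi_{V^\perp}\bar y_S+\textsc{Refine}(c,V)$.
\end{algorithmic}
\end{algorithm}

Each tree keeps only the nodes on its current root-to-leaf path. Each node stores $(\ell/\epsilon)^C$ vectors. A tree has at most $NL$ nonempty nodes, and each point visits at most $L$ of them. Problem \eqref{eq:sdp} is a semidefinite program inside $V$. Its size, data, and inverse accuracy are all at most $(\ell/\epsilon)^C$. These facts give the resource bounds in Theorem~\ref{thm:main}.

\section{DISCUSSION}

LOFT settles the polynomial dependence on dimension, but it is not tuned for practice. The exponent $C$ is large. In particular, the dependence on $1/\epsilon$ is worse than that of \citet{dkpp22}. The factor $d^{o(1)}$ in the sample size comes from the depth of the tree. We do not know whether it can be made polylogarithmic against an adaptive adversary.

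The adversary sees all the data but not the algorithm's random bits. The sketches and the stored batches both rely on this. Theorem~\ref{thm:main} counts real numbers, whereas Theorem~\ref{thm:lower} counts bits. LOFT uses only standard numerical operations, but we have not carried out a rounding analysis.

Theorem~\ref{thm:lower} rules out dimension-free error for reordered streams with bounded covariance. It leaves open the best growing error in nearly linear space. It also leaves open which laws between the two models tolerate reordering.

\appendix
\section{PROOFS}

We use Gaussian concentration, Gaussian isoperimetry, Hoeffding's inequality, and the VC inequality in their textbook forms \citep{blm13}. A standard Gaussian $k\times d$ matrix has expected operator norm at most $\sqrt k+\sqrt d$.

\subsection{Regularity}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
By \eqref{eq:n}, $n\ge C(d+\ell)/\epsilon^2$. The VC inequality bounds the clean sample's discrepancy on halfspaces by $\epsilon$, except with probability $\delta/10$. Replacement adds at most $\epsilon$. This proves (R3).

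In model (G), let $\Ical$ be the positions of unchanged points. Fix $k\ge1$ clean observations and let $X$ be their $k\times d$ matrix after subtracting $\mu$. Let $F_K(X)^2$ be the sum of its $K$ largest squared singular values, with $F_K=F_d$ for $K>d$. The function $F_K$ is $1$-Lipschitz in Frobenius norm, and $F_K\le\sqrt K\norm X_\op$. Therefore
\[
 F_K(X)\le\sqrt K(\sqrt k+\sqrt d)+\sqrt{8k\ell}
\]
except with probability $e^{-4k\ell}$. A union bound over $K\le d$ and all subsets costs at most $\sum_kdn^ke^{-4k\ell}\le\delta/10$. Given $W\ne0$, take $K=\lfloor1/\norm W_\op\rfloor\ge1/(2\norm W_\op)$. Then $KW\preceq I$ and $\tr(KW)\le K$. Ky Fan's principle gives $\ip W{X^\top X}\le F_K(X)^2/K$. This proves (R1) for all sets. The full clean matrix has norm at most $\sqrt n+\sqrt d+\sqrt{8\ell}$, except with probability $e^{-4\ell}$. This proves (R2).

In model (B), let $\Ical$ be the unchanged positions with $\norm{X_i-\mu}^2\le R:=d/\epsilon$. By the Markov and Hoeffding inequalities, at most $2\epsilon n$ clean points exceed this bound, except with probability $\delta/10$. For independent matrices $0\preceq Z_i\preceq RI$, the matrix Chernoff bound of \citet{tropp12} gives
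\[
 \Pp\Big\{\lambda_{\max}\Big(\sum Z_i\Big)\ge s\Big\}
 \le d\exp\Big[\Big\{(e-1)\lambda_{\max}\Big(\sum\E Z_i\Big)-s\Big\}\Big/R\Big].
\]
Apply it to the truncated clean outer products in an interval $J$, with $s=2|J|+D$. The union over all intervals costs at most $n^2de^{-5\ell}\le\delta/10$. The resulting spectral bounds imply (R1) and (R2).
\end{proof}

\subsection{The ladder and the tree}

\begin{proof}[Proof of Proposition~\ref{prop:ladder}]
Let $B=I+(\zeta-1)A$ with $0\preceq A\preceq I$ and $\zeta\in\mathbb C$. Since $A^2\preceq A$,
\begin{equation}\label{eq:factor}
 B^*B=I+2\,\mathrm{Re}(\zeta-1)A+|\zeta-1|^2A^2\preceq I+(|\zeta|^2-1)A .
\end{equation}
By Parseval's identity, the average of $U_{t-1}(\zeta)U_{t-1}(\zeta)^*$ over $|\zeta|=e^{\eta/2}$ is $\Phi_{t-1}W_t$. The average of $\norm{U_t(\zeta)}_F^2$ is $\Phi_t$. Hence \eqref{eq:factor} gives $\Phi_t\le\Phi_{t-1}\{1+(e^\eta-1)\ip{W_t}{A_t}\}$. Because $\Phi_0=d$,
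\begin{equation}\label{eq:potential}
 \log\Phi_T\le\log d+(e^\eta-1)\sum_t\ip{W_t}{A_t}.
\end{equation}

Fix a real unit vector $u$ and put $f(\zeta)=u^\top U_T(\zeta)u$. Every factor equals $I$ at $\zeta=1$. Thus $f(1)=1$ and $f'(1)=u^\top(\sum_tA_t)u$. On $|\zeta|=1$, inequality \eqref{eq:factor} gives $|f|\le1$. On $|\zeta|=e^{\eta/2}$, Cauchy--Schwarz gives $|f|^2\le(T+1)\Phi_T$. Hadamard's three-circles theorem states that $\log\max_{|\zeta|=x}|f(\zeta)|$ is convex in $\log x$. Therefore
\[
 \log|f(x)|\le\frac{\log x}{\eta}\log\{(T+1)\Phi_T\},\qquad1\le x\le e^{\eta/2}.
\]
Both sides vanish at $x=1$. Comparing right derivatives gives $\eta f'(1)\le\log\{(T+1)\Phi_T\}$. Combine this with \eqref{eq:potential} and maximize over $u$.
\end{proof}

Suppose $r\ge\max\{r_0,\norm{c-\mu}\}$. By (R1) and Minkowski's inequality, every $J'$ and $W$ allowed in (R1) satisfy
\begin{equation}\label{eq:shifted}
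 \Big(\sum_{i\in J'\cap\Ical}\norm{z_i}_W^2\Big)^{1/2}
 \le\Big(\sigma+2r\sqrt{\norm W_\op}\Big)\sqrt{|J'|}+\sqrt D .
\end{equation}
The square of the right side is at most $10r^2(|J'|+D)$. For an interval at depth $k$, it is therefore at most $b_k$.

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
The hypotheses give $\omega\ge4$, $2\le L\le\ell$, and $d(T+1)\le N$.

\emph{Scores.} Fix a node, a block $t$, and a position in the corresponding child. Let $z$ be the vector at that position, projected by $\Pi_t$ if the node is the root. Neither $z$ nor the matrices $U_{t-1,j}$ depend on $G_t$. Condition on them. The numerator and denominator of \eqref{eq:score} both have the form $\sum_gg^\top Qg$, summed over the columns of $G_t$. In both cases $Q\succeq0$. The traces are $\Phi_{t-1}\norm z_{W_t}^2$ and $\Phi_{t-1}$, respectively.

Since $\norm Q_\op\le\norm Q_F\le\tr Q$, the Hanson--Wright inequality \citep{rv13} applies as follows. The average of $g^\top Qg$ over $s$ independent sign vectors lies in $[\frac23\tr Q,\frac43\tr Q]$, except with probability $2e^{-s/C}$. Hence
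\begin{equation}\label{eq:accurate}
 \tfrac12\norm z_{W_t}^2\le\hat\tau_t(z)\le2\norm z_{W_t}^2
\end{equation}
except with probability $e^{-10\ell}$. There are at most $NL$ such events.

\emph{Flatness.} This step is a randomized range finder \citep{hmt11}. At the root, condition on the ladder before block $t$. It does not depend on $G'_t$. For a column $g$ of $G'_t$, set
\[
 Z_g=\Phi_{t-1}^{-1}\sum_je^{\epsilon j}U_{t-1,j}gg^\top U_{t-1,j}^\top .
\]
Then $\E Z_g=W_t$. Moreover, $\norm{Z_g}_F\le\tr Z_g$. The latter is a positive semidefinite quadratic form in $g$ with mean one, so its second moment is at most $3$. An average $\bar Z$ over $12K^2$ columns thus has $\E\norm{\bar Z-W_t}_F^2\le1/(4K^2)$. It lies within $1/K$ of $W_t$ with probability at least $3/4$. One of the $\lceil10\ell\rceil$ disjoint groups succeeds, except with probability $e^{-10\ell}$. By construction, $\Pi_t\bar Z\Pi_t=0$. This proves (i).

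The total failure probability is at most $(NL+T)e^{-10\ell}\le e^{-7\ell}$. The rest of the proof is deterministic.

\emph{Rejected inliers.} Apply \eqref{eq:shifted} to one inlier, with $W$ the projector onto $z_i$. It gives $\norm{z_i}^2\le b_L$, so the leaves accept all inliers. At depth $1\le k<L$, a rejected vector has $\norm z_{W_t}^2>\theta_k/2$. The matrix $W_t$ is fixed within each child. By \eqref{eq:shifted}, that child loses at most $2b_{k+1}/\theta_k=\epsilon h_{k+1}/L$ inliers at this node. There are $T^{k+1}$ such children, so depth $k$ rejects at most $\epsilon N/L$ inliers. Summing over $k$ and using \eqref{eq:accurate} at the root proves (ii).

\emph{Spectral bounds.} We claim that the vectors accepted by any interval at depth $k\ge1$ satisfy $\sum zz^\top\preceq\Lambda_kI$. This holds at the leaves. If it holds at depth $k+1$, a node at depth $k$ has $0\preceq A_t\preceq I$. The node accepts at most $2h_k$ vectors, each with $\norm z_{W_t}^2\le2\theta_k$. Thus $\Lambda_{k+1}\sum_t\ip{W_t}{A_t}\le4\theta_kh_k$. Proposition~\ref{prop:ladder}, the bound $(e^\eta-1)/\eta\le e^\eta$, and \eqref{eq:levels} prove the claim.

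Put $x=(\log N)/\omega$. Unrolling \eqref{eq:levels} gives
\[
 \Lambda_1=\frac{160Lr^2}\epsilon\sum_{k=1}^{L-1}\frac{x^{k-1}e^{k\omega}}{(k-1)!}\Big(\frac N{T^k}+TD\Big)+\frac{x^{L-1}}{(L-1)!}\,b_L .
\]
We have $e^\omega\le\sqrt T$ and $x\le\ell\le\sqrt T$. The terms containing $N/T^k$ therefore sum to at most $eN/\sqrt T$. Also $(L-1)\omega\le x$. The terms containing $TD$ sum to at most $TDe^{2x}=TDN^{2/\omega}\le N/T$. The final term is at most $40r^2De^x\le40r^2N/T^2$. Consequently,
\[
 \frac\ell\epsilon\Lambda_1\le\frac{500\,\ell^2r^2N}{\epsilon^2\sqrt T}\le\frac{r^2N}K .
\]

The claim at depth one gives $0\preceq A_t\preceq I$ at the root. If $u\perp V$, then $\Pi_tu=u$ for every $t$. Hence
\[
 \sum_{i\in S}\ip u{z_i}^2=\Lambda_1u^\top\Big(\sum_tA_t\Big)u,\qquad
 \sum_{i\in S}\tau_i=\Lambda_1\sum_t\ip{W_t}{A_t}.
\]
Proposition~\ref{prop:ladder} with $\eta=\epsilon$ now proves (iii).
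\end{proof}

We record one consequence. Apply \eqref{eq:shifted} to each child of the root, and combine the children by Minkowski's inequality. Part (i) and $TD\le N/T\le\epsilon^2N$ give
\begin{equation}\label{eq:inlier-scores}
 \sum_{i\in J\cap\Ical}\tau_i\le\big(\sigma+\epsilon+2r/\sqrt K\big)^2N .
\end{equation}

\subsection{The estimation bound}

\begin{lemma}[Variance certificate]\label{lem:cert}
Let $P_1$ be $N(0,1)$ in model (G), or a centered law with variance at most one in model (B). Let $Q$ be within Kolmogorov distance $\alpha\le1/16$ of $P_1$. If $Q$ has mean $a$ and variance at most $1+s$, with $s\ge0$, then
\[
 |a|\le C\{\Delta(\alpha)+\sqrt{\alpha s}\}.
\]
\end{lemma}

\begin{proof}
Let $f$ and $g$ be the quantile functions of $P_1$ and $Q$. On $A=[2\alpha,1-2\alpha]$, we have $f(t-\alpha)\le g(t)\le f(t+\alpha)$. The integral of $|f|$ over any set of measure $4\alpha$ is at most $C\Delta(\alpha)$. Since $\int_0^1f=0$, it follows that $|\int_Ag|\le C\Delta(\alpha)$. Cauchy--Schwarz on the complement of $A$ gives
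\[
 |a|\le C\Delta(\alpha)+\Big\{4\alpha\Big(1+s+a^2-\int_Ag^2\Big)\Big\}^{1/2}.
\]
In model (B), drop the last integral. In model (G), the quantile bounds give $\int_Ag^2\ge\int_{3\alpha}^{1-3\alpha}f^2\ge1-C\alpha\log(1/\alpha)$. In both cases, $|a|\le C\Delta(\alpha)+2\sqrt{\alpha s}+2\sqrt\alpha|a|$. Finally, $2\sqrt\alpha\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on a regular stream. The algorithm's random bits remain independent and uniform. Every tree has $\ell^4\le T\le(\ell/\epsilon)^C$ and $N\ge\epsilon n/H$. Since $\omega\ge\max\{4,2\sqrt{\log\ell}\}$, condition \eqref{eq:n} gives $N\ge(T^2D)^{1+4/\omega}$. This implies $N^{1-2/\omega}\ge T^2D$, as Proposition~\ref{prop:tree} requires. We use fewer than $n^3$ random events below. Each has conditional failure probability at most $e^{-7\ell}$. They all hold with probability at least $1-\delta/2$.

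\emph{Recentering.} For a unit vector $v$ and an interval with $|J|\ge D$, property (R1) gives
\begin{equation}\label{eq:direction}
 \sum_{i\in J\cap\Ical}\ip v{y_i-\mu}^2\le r_0^2|J| .
\end{equation}
At most a tenth of the initial prefix lies outside $\Ical$. By Markov's inequality, a uniform point $Y$ of that prefix has $|\ip v{Y-\mu}|\le3r_0$ with probability at least $1-\frac1{10}-\frac19>\frac34$. Each batch is independent of the arguments of its call. Hoeffding's inequality therefore controls all the medians. The output $c'$ of $\textsc{Recenter}(c,V)$ satisfies
\begin{equation}\label{eq:recenter}
 \norm{c'-\mu}\le\dist(\mu-c,V)+3r_0\sqrt{\dim V}.
\end{equation}

\emph{A coarse center.} Write $\rho=\norm{c-\mu}$ and $\beta=13r_0\sqrt{q_0}$. Initially $\rho\le3r_0\sqrt d$. By \eqref{eq:recenter}, each round of the loop increases $\rho$ by at most $\beta$. Thus $\rho\le r_0n$ throughout. In every round, some radius in the grid satisfies $\max\{\rho,r_0\}\le r\le2(\rho+r_0)$.

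At least $H/2$ of the intervals have inlier fraction at least $9/10$. Consider such an interval and the tree with this radius. By \eqref{eq:inlier-scores}, the inlier scores sum to at most $13(1+r^2/K)N=\theta N/20$. At most $N/10$ of them exceed $\theta/2$. Proposition~\ref{prop:tree}(ii) gives $|S\cap\Ical|\ge N/2$. For a unit $u\perp V$, parts (ii) and (iii) give $\sum_S\ip u{z_i}^2\le4\theta N$. Apply Minkowski's inequality on $S\cap\Ical$, together with \eqref{eq:direction}, to obtain
\[
 \sqrt{N/2}\,|\ip u{\mu-c}|\le2\sqrt{\theta N}+r_0\sqrt N .
\]
Hence $\dist(\mu-c,V)\le47r/\sqrt K+9r_0\le\rho/2+10r_0$. Adding the other subspaces can only reduce this distance. By \eqref{eq:recenter}, the new error is at most $\rho/2+\beta$. After the loop,
\[
 \norm{c-\mu}\le2^{-H/2}\cdot3r_0\sqrt d+H\beta\le2H\beta=r_1 .
\]

\emph{The component in $V^\perp$.} The last tree has $N\ge(1-100\epsilon)n$ and $r_1/\sqrt{K_1}\le\epsilon$. By \eqref{eq:inlier-scores}, its inlier scores sum to at most $(\sigma+3\epsilon)^2N$. In model (B), at most $18\epsilon N$ of them exceed $\theta/2$. In model (G), let $E$ be the inliers of one child with score above $\theta/2=9$. Applying \eqref{eq:shifted} to the set $E$ gives $3\sqrt{|E|}\le(1+2\epsilon)\sqrt{|E|}+\sqrt D$. Hence $|E|\le D$, and all children together contribute at most $TD\le\epsilon N$.

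In both models, $|S|\ge(1-122\epsilon)n$. By (R3), every marginal of the uniform law on $S$ is within Kolmogorov distance $124\epsilon$ of the marginal of $P$. For a unit $u\perp V$, Proposition~\ref{prop:tree} gives
\[
 \sum_{i\in S}\ip u{y_i-c}^2\le(1+\epsilon)\{(\sigma+3\epsilon)^2+6\theta\epsilon\}n+\epsilon^2n .
\]
The variance on $S$ in direction $u$ is thus at most $1+C\epsilon$ in model (G), and at most $C$ in model (B). Lemma~\ref{lem:cert} yields $\norm{\Pi_{V^\perp}(\bar y_S-\mu)}\le C\Delta(\epsilon)$.

\emph{The component in $V$.} The batch $Y_1,\ldots,Y_m$ is independent of $V$, so condition on $V$. By the VC inequality in $V$ and (R3), all batch marginals in $V$ are within $3\epsilon$ of those of $P$. Each $w\in\mathcal W$ is within total variation $5\epsilon$ of uniform. The weighted marginals are therefore within $8\epsilon$.

Call a draw \emph{typical} if it is an inlier and $\norm{\Pi_V(Y_j-\mu)}^2\le9q_1/\epsilon$. By (R2) and Markov's inequality, each draw is typical with probability at least $1-4\epsilon$. By Hoeffding's inequality, at least $(1-5\epsilon)m$ draws are typical. Consider the outer product of $\Pi_V(Y_j-\mu)$ in an orthonormal basis of $V$, set to zero for atypical draws. Its entries are bounded by $9q_1/\epsilon$. By the choice of $m$, each entry's average is within $\epsilon/q_1$ of its expectation. Now use (R2). The uniform weights on typical draws have second moment at most $(\sigma+C\epsilon)^2I$ about $\Pi_V\mu$. These weights belong to $\mathcal W$.

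Let $\rho=\norm{a-\Pi_V\mu}$ at the start of a round. By Minkowski's inequality, the chosen weights give \eqref{eq:sdp} a value at most $(\sigma+C\epsilon+\rho)^2+\epsilon$. This also bounds their variance in every direction of $V$. Apply Lemma~\ref{lem:cert}, with $s=C(\epsilon+\rho+\rho^2)$ in model (G) and $s=C(1+\rho^2)$ in model (B). The next error is at most
\[
 C\{\Delta(\epsilon)+\sqrt{\epsilon\rho}+\sqrt\epsilon\,\rho\}\le C'\Delta(\epsilon)+\rho/2
\]
when $\epsilon_0$ is small enough. The initial error is at most $r_1$, so the final error is at most $C\Delta(\epsilon)$. Adding the two components completes the proof.
\end{proof}

\subsection{The memory lower bound}

Suppose for contradiction that $M+d<d^2(p/\epsilon)^{-Cp}$. In particular, $d>(p/\epsilon)^{Cp}$. Put $g=\lceil2/\epsilon\rceil$ and $b=g\lfloor d/(gp)\rfloor$, so that $d/2\le pb\le d$. Let $\gamma$ be the standard Gaussian measure on $\R^d$.

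Divide $\{1,\ldots,b\}$ into groups of size $g$. Let $O$ contain one independent uniform index from each group. Define
\[
 \xi=\frac{\ind-g\ind_O}{\sqrt{b(g-1)}} .
\]
This is a unit vector orthogonal to $\ind$. Hoeffding's lemma, applied to each group, gives
\[
 \E e^{\ip v\xi}\le e^{\nu\norm v^2/2},\qquad\nu=\frac{g^2}{b(g-1)}\le\frac{4gp}d .
\]
For a fixed matrix $B$, \citet{hkz12} then give
\begin{equation}\label{eq:hkz}
 \Pp\big\{\lVert B^\top\xi\rVert^2>\nu(2\norm B_F^2+3t\norm B_\op^2)\big\}\le e^{-t}.
\end{equation}
The next lemma plays the role of the extractor property in \citet{grt18}.

\begin{lemma}[One block]\label{lem:block}
Let $X$ be a standard Gaussian $b\times d$ matrix independent of $\xi$. Let $0\le t\le d/2$ and $s=2000gp(M/d+1+t)$. Fix at most $2^M$ sets, each with Gaussian measure at most $e^{-s}$. If $E_X$ is one of them, chosen as a function of $X$, then
\[
 \Pp\{X^\top\xi\in E_X\}\le7e^{-t}.
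\]
\end{lemma}

\begin{proof}
For a set $E$ in the family, let $E^+$ be its $\sqrt s/2$-neighborhood. Since $s\ge4$, a standard normal variable exceeds $\sqrt s$ with probability at least $e^{-s}$. Gaussian isoperimetry therefore gives $\gamma(E^+)\le e^{-s/8}$. Define
\[
 \mathcal G_E=\{X':\norm{X'}_\op\le3\sqrt d,\ \Pp_\xi(X'^\top\xi\in E^+)\le4e^{-s/8}\}.
\]
For each fixed $\xi$, the vector $X^\top\xi$ has law $\gamma$. Markov's inequality gives $\Pp(X\in\mathcal G_E)\ge\frac34-e^{-d/2}\ge\frac12$. By Gaussian concentration, $X$ is within Frobenius distance $\sqrt{2(M+d)}$ of every $\mathcal G_E$, except with probability $2^Me^{-M-d}\le e^{-d}$. Also $\norm X_\op\le3\sqrt d$, except with probability $e^{-d/2}$.

Fix such an $X$. Write $X=X'+B$ with $X'\in\mathcal G_{E_X}$ and $\norm B_F^2\le2(M+d)$. Then $\norm B_\op\le6\sqrt d$. By \eqref{eq:hkz}, $\lVert B^\top\xi\rVert^2\le s/4$ except with probability $e^{-t}$. On that event, $X^\top\xi\in E_X$ implies $X'^\top\xi\in E_X^+$. The total probability is at most $e^{-d}+e^{-d/2}+e^{-t}+4e^{-s/8}\le7e^{-t}$.
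\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Draw $u\sim\gamma$. Independently, draw copies $\xi_1,\ldots,\xi_p$ of $\xi$, with index sets $O_j$, and standard Gaussian $b\times d$ matrices $\Gamma_1,\ldots,\Gamma_p$. Put
\[
 X_j=\xi_ju^\top+(I-\xi_j\xi_j^\top)\Gamma_j .
\]
Marginally, $X_j$ is standard Gaussian and independent of $\xi_j$. Moreover, $X_j^\top\xi_j=u$. The blocks are independent given $u$. The data points are the $pb$ rows of the matrices
\[
 \tfrac16(I-\ind\ind^\top/b)X_j
 =\tfrac16\xi_ju^\top+\tfrac16(I-\ind\ind^\top/b-\xi_j\xi_j^\top)\Gamma_j .
\]
Call the rows indexed by $O_j$ outliers, and let $P$ be uniform on all other rows. The indicator of the other rows lies in the span of $\ind$ and $\xi_j$. The second term therefore sums to zero over them. The first term is constant over them. Hence
\[
 \mu=\frac u{6\sqrt{b(g-1)}} .
\]
There are at least $d/4$ such rows. The stacked $\Gamma_j$ have operator norm at most $3\sqrt d$, except with probability $e^{-d/2}$. On that event, $\mathrm{Cov}(P)\preceq I$.

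The adversary replaces each clean observation, with probability $1/g$, by a uniform outlier row. It then sorts the stream by block and row index. This exceeds the budget with probability at most $e^{-\epsilon n/6}$. We ignore the budget, at that cost in success probability. The algorithm then succeeds with probability at least $1/2$ over the whole experiment.

After replacement, each observation has a uniform index among all $pb$ rows. The multiplicities of the rows are therefore independent of $u$, the $\xi_j$, and the $\Gamma_j$. Fix these multiplicities and the algorithm's random bits. The state $Z_j$ after block $j$ is now a function of $Z_{j-1}$ and $X_j$.

\emph{Induction over blocks.} Put $s_0=0$, and define
\[
 t_j=s_{j-1}+\log(70p),\qquad s_j=2000gp(M/d+1+t_j).
\]
For a large enough absolute $C$, we have $s_p\le\frac12(M/d+1)(p/\epsilon)^{Cp}\le d/2$. In particular, every $t_j\le d/2$. We claim the following for $1\le j\le p$. If each state $z$ is assigned a set $E(z)$ with $\gamma\{E(z)\}\le e^{-s_j}$, then
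\begin{equation}\label{eq:induction}
 \Pp\{u\in E(Z_j)\}\le\frac j{10p}.
\end{equation}

Let $f_z$ be the density of $u$ given $Z_{j-1}=z$, relative to $\gamma$. The set $\{f_z>e^{s_{j-1}}\}$ has Gaussian measure at most $e^{-s_{j-1}}$. For $j=1$, it is empty because $f_z=1$. By induction, the event $f_{Z_{j-1}}(u)>e^{s_{j-1}}$ has probability at most $(j-1)/(10p)$.

Given $u$, the block $X_j$ is independent of $Z_{j-1}$. Off the preceding event, the joint law of $Z_{j-1}$ and $(u,X_j)$ is therefore at most $e^{s_{j-1}}$ times the product of their marginals. Under the product law, condition on $Z_{j-1}$. The set $E(Z_j)$ is then chosen from at most $2^M$ sets as a function of $X_j$. Lemma~\ref{lem:block} applies. This part contributes at most $e^{s_{j-1}}\cdot7e^{-t_j}=1/(10p)$, which proves \eqref{eq:induction}.

\emph{Conclusion.} We have $\epsilon(g-1)\le2$ and $pb\le d$. An error at most $\sqrt{\epsilon p}/120$ thus places $u$ within $\sqrt d/10$ of $6\sqrt{b(g-1)}\,\hat\mu$. This center is a function of $Z_p$. Any ball of radius $\sqrt d/10$ has Gaussian measure at most $(2\pi)^{-d/2}$ times its volume. That bound is at most $(e/100)^{d/2}\le e^{-s_p}$. By \eqref{eq:induction}, the success probability is at most $1/10$ for every fixing of the multiplicities and random bits. This contradicts the lower bound of $1/2$.
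\end{proof}

\end{document}
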